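# A SHORT PROOF OF THE MEAN SQUARE RATE FOR A FOURIER INVERSION ESTIMATOR OF DENSITY DERIVATIVES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

Let $X_1,\dots,X_n$ be i.i.d. with density $f$, and fix a point $x$ and an integer $\nu\ge0$. Suppose that $g=f^{(\nu)}$ exists on an interval $[x-\eta,x]$, with one-sided derivatives at the ends. Blum and Susarla (1977) estimated $g(x)$ by inverting a smoothed and truncated sample characteristic function. Their main result, Theorem 3.2 of that paper, gives mean square consistency when $g$ is left continuous at $x$ in an averaged sense. It also gives an explicit rate when

$$|g(x-u)-g(x)|\le Lu^\alpha\quad(0\le u\le\eta),\qquad\text{for some }\alpha>0. \tag{A1}$$

The exponent in their rate increases to $2\alpha/(2\alpha+2\nu+1)$ as the smoothing density becomes more regular.

This note derives both assertions, for the same estimator and with the same tuning in the rate statement, from one finite-sample inequality. The idea is to remove the truncation *before* taking expectations. A sample characteristic function has modulus at most one, so the cost of doing this has a nonrandom bound. What remains is an average of bounded terms that vanish unless $x-\mu<X_j<x$, where $\mu$ is the bandwidth, and its variance can be bounded in one line. This replaces both variance lemmas of the original proof, including the analysis of an oscillating kernel and the adaptation of Theorem 1A of Parzen (1962). The same inequality shows that, under (A1), a different tuning attains the limiting exponent.

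The ingredients are classical. Kernel estimators and their bias and variance calculations go back to Rosenblatt (1956) and Parzen (1962), and for derivatives to Bhattacharya (1967) and Schuster (1969). The limiting exponent is the familiar one; see Stone (1980). The tail bound applied below to the estimator is the one Blum and Susarla apply to its mean. Hjort and Ushakov (1999) obtain finite-sample bounds from the Fourier form of a kernel estimator under global conditions on $f$. Closest in method is Section 7 of Glad, Hjort and Ushakov (2007), which proves uniform consistency of the sinc estimator, for densities with integrable characteristic function, by comparison with an ordinary kernel estimator. The contribution here is the observation that a deterministic comparison suffices for the whole mean square theorem of Blum and Susarla.

Sections 3a and 3b contain the complete proof. Section 3c, which that proof does not use, treats a randomized variant that appears in the original variance calculation.

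## 2. Definition of $\hat g$

Let $w$ be a probability density that is zero outside $(0,1)$ and whose characteristic function $\phi$ satisfies

$$c=\frac1{2\pi}\int|t|^k|\phi(t)|\,dt<\infty\qquad\text{for some }k\ge\nu. \tag{2.1}$$

A $C^\infty$ density supported in $(0,1)$ satisfies this for every $k$. With $\psi_n(t)=n^{-1}\sum_j e^{itX_j}$ and positive numbers $\mu=\mu_n$ and $M=M_n$, the estimator is

$$\hat g(x)=\frac1{2\pi}\int_{-M}^{M}(-it)^\nu e^{-itx}\phi(\mu t)\psi_n(t)\,dt. \tag{2.2}$$

It is real, since replacing $t$ by $-t$ conjugates the integrand. Write $\|V\|=(EV^2)^{1/2}$ and

$$\Delta_\mu=\int_0^1|g(x-\mu u)-g(x)|\,w(u)\,du,\qquad p_\mu=P(x-\mu<X_1<x),$$

$$\tau(T)=\frac1{2\pi}\int_{|t|>T}|t|^\nu|\phi(t)|\,dt .$$

By (2.1) and $|\phi|\le1$, we have $\tau(0)<\infty$, $\tau(T)\to0$ as $T\to\infty$, and $\tau(T)\le cT^{\nu-k}$. By the inversion theorem and differentiation under the integral, $w$ has a version of class $C^\nu$ on the whole line, with

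$$w^{(\nu)}(u)=\frac1{2\pi}\int(-it)^\nu e^{-itu}\phi(t)\,dt. \tag{2.3}$$

In particular $|w^{(\nu)}|\le\tau(0)$, and $w,\dots,w^{(\nu)}$ all vanish outside the open interval $(0,1)$.

## 3a. A finite-sample bound for $\hat g(x)$

**THEOREM 3.1.** *Assume (2.1). For $n\ge1$, $M>0$ and $0<\mu\le\eta$,*

$$\|\hat g(x)-g(x)\|\le\frac{\tau(M\mu)}{\mu^{\nu+1}}+\Delta_\mu+\frac{\tau(0)}{\mu^{\nu+1}}\sqrt{\frac{p_\mu}{n}}. \tag{3.1}$$

PROOF. We may suppose that $\Delta_\mu<\infty$. Let $\tilde g$ be (2.2) with the integral extended over the whole line. By (2.3) and $|\psi_n|\le1$,

$$\tilde g=\frac1{n\mu^{\nu+1}}\sum_{j=1}^n w^{(\nu)}\Big(\frac{x-X_j}{\mu}\Big),\qquad |\hat g(x)-\tilde g|\le\frac{\tau(M\mu)}{\mu^{\nu+1}}. \tag{3.2}$$

Integrating by parts $\nu$ times, with all boundary terms zero, gives

$$E\tilde g=\mu^{-\nu}\int_0^1w^{(\nu)}(u)f(x-\mu u)\,du=\int_0^1w(u)g(x-\mu u)\,du,$$

so $|E\tilde g-g(x)|\le\Delta_\mu$. The terms of the sum in (3.2) are independent, are bounded by $\tau(0)$, and are each nonzero with probability at most $p_\mu$. Hence

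$$\operatorname{var}\tilde g\le\frac{\tau(0)^2p_\mu}{n\mu^{2\nu+2}}.$$

The triangle inequality now gives (3.1). ∎

REMARK 3.1. The last integration by parts does not require $g$ to be continuous. The function $w(u)f^{(\nu-1)}(x-\mu u)$ is differentiable everywhere on $[0,1]$, and its derivative is integrable because $\Delta_\mu<\infty$. The fundamental theorem of calculus holds for every function with these two properties (Rudin (1987), Theorem 7.21).

## 3b. Mean square consistency

Parts (i) and (ii) below make up Theorem 3.2 of Blum and Susarla, with their equations for $M_n$ and $\mu_n$ solved. Part (iii) gives the rate announced in their introduction without its loss $\delta$.

**THEOREM 3.2.** *Assume (2.1).*

(i) *If $\Delta_\lambda\to0$ as $\lambda\downarrow0$, then $E(\hat g(x)-g(x))^2\to0$ for suitable $\mu_n\downarrow0$ and $M_n\uparrow\infty$.*

(ii) *Suppose that (A1) holds and $k>\nu$. Put*

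$$D=(2\nu+1)(\alpha+k+1)+2\alpha(k-\nu),\qquad M_n=n^{(\alpha+k+1)/D},\qquad\mu_n=n^{-(k-\nu)/D}.$$

*Then $E(\hat g(x)-g(x))^2=O(n^{-2\alpha(k-\nu)/D})$.*

(iii) *Suppose that (A1) holds. Put $\mu_n=n^{-1/(2\alpha+2\nu+1)}$ and choose $M_n\uparrow\infty$ with $\tau(M_n\mu_n)\le1/n$. Then $E(\hat g(x)-g(x))^2=O(n^{-2\alpha/(2\alpha+2\nu+1)})$.*

PROOF. For (i), take $\mu=n^{-1/(2\nu+3)}$ and $M_n\uparrow\infty$ with $\tau(M\mu)\le1/n$. Since $p_\mu\le1$, the right side of (3.1) is $\Delta_\mu+O(\mu^{1/2})$, which tends to zero.

For (ii) and (iii), it suffices to show that each term on the right of (3.1) is $O(\mu^\alpha)$. The first is at most $c\mu^{-k-1}M^{\nu-k}=c\mu^\alpha$ in (ii), and at most $n^{-1}\mu^{-\nu-1}=\mu^{2\alpha+\nu}$ in (iii). The second is at most $L\mu^\alpha$. For the third, $f$ is bounded on $[x-\eta,x]$, by (A1) if $\nu=0$ and by continuity if $\nu\ge1$. Thus $p_\mu=O(\mu)$, and the term is $O((n\mu^{2\nu+1})^{-1/2})$. This is $O(\mu^\alpha)$ because $n\mu^{2\alpha+2\nu+1}\ge1$. Indeed, equality holds in (iii), while in (ii) we have $D\ge(2\alpha+2\nu+1)(k-\nu)$. ∎

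REMARK 3.2. The proof places no condition on the density outside $[x-\eta,x]$. In particular, $f$ may jump at $x$ or be unbounded immediately to its right.

## 3c. A randomized form of $\hat g(x)$

Blum and Susarla define their estimator by (2.2), but the proof of their Lemma 3.2 computes the variance of

$$g^*(x)=\frac1n\sum_{j=1}^nS(X_j+\mu Y_j-x),\qquad S(z)=\frac1{2\pi}\int_{-M}^M(-it)^\nu e^{itz}\,dt,$$

where the $Y_j$ are i.i.d. with density $w$ and independent of the sample. The next result covers this reading of their theorem.

**THEOREM 3.3.** *Part (i) of Theorem 3.2 holds for $g^*(x)$. So does part (ii), provided that $f$ is bounded in a two-sided neighbourhood of $x$.*

PROOF. Given the sample, the terms of $g^*(x)$ are independent and $g^*(x)$ has mean $\hat g(x)$. Hence, with $Z=X_1+\mu Y_1-x$,

$$E(g^*(x)-g(x))^2\le E(\hat g(x)-g(x))^2+n^{-1}E[S(Z)^2]. \tag{3.3}$$

The trivial bound and one integration by parts give $|S(z)|\le M^\nu\min(M,1/|z|)$.

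For (i), take $M=n^{1/(2\nu+3)}$, so that the last term of (3.3) is at most $1/M$. The first and third terms of (3.1) tend to zero for each fixed $\mu$. They therefore also do so when $\mu_n\downarrow0$ slowly enough, and then $\Delta_{\mu_n}\to0$ as well.

For (ii), let $f\le B$ on $[x-2r,x+2r]$. When $\mu\le r$, the density of $Z$ is at most $B$ on $[-r,r]$, so $E[S(Z)^2]\le M^{2\nu}(4BM+r^{-2})$. The last term of (3.3) is thus $O(M^{2\nu+1}/n)=O(n^{-2\alpha(k-\nu)/D})$, and Theorem 3.2 bounds the other term. ∎

REMARK 3.3. The proviso follows from continuity of $f$ at $x$. That is assumed in their Lemma 3.2, and it is automatic if $f'(x)$ exists in the two-sided sense.

For $\nu=0$ the proviso cannot be omitted. Take $x=0$, with $f(y)=1/(2\sqrt y)$ on $(0,1)$ and $f=0$ elsewhere. Then (A1) holds, and for small $\mu$ the density of $Z$ is at least $(8\mu)^{-1/2}$ on $(\mu,2\mu)$. Here $S(z)=\sin(Mz)/(\pi z)$, and with the tuning of (ii) we have $M\mu\to\infty$ and $E[S(Z)]=E\hat g(0)\to0$. So $\operatorname{var}g^*(0)$ is eventually at least a positive multiple of $\mu^{-3/2}/n$. This is not $O(M/n)$ when $k>2\alpha+2$.

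## 4. Concluding remarks

The two estimators should be kept distinct. In the setting of Theorem 3.2(ii), $\hat g(x)$ is an average of i.i.d. terms, each within $c\mu^\alpha$ of the corresponding term of $\tilde g$. Therefore

$$n\operatorname{var}\hat g(x)=O(\mu^{-2\nu-1})=o(M^{2\nu+1}).$$

Lemma 3.2 of Blum and Susarla asserts a positive limit for $nM^{-2\nu-1}\operatorname{var}\hat g(x)$ when $f$ is continuous and positive at $x$, so it does not hold for (2.2) as defined. The proof above shows that their mean square theorem is nevertheless true for that estimator.

The constants in Theorem 3.2(ii) and (iii) depend on $f$ and $x$ only through $L$ and a bound for $f$ on $[x-\eta,x]$. For fixed $\alpha$ and $\eta$, the rates are therefore uniform over any family of densities and points sharing these two bounds.

Their statements on almost sure convergence and asymptotic normality, and their converse statement on asymptotic unbiasedness, are separate from the mean square theorem and are not considered here.
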